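\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}

\newcommand{\longthmtitle}[1]{\mbox{}\emph{(#1):}}
\newcommand{\murem}{\mu^{\mathrm{rem}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\row}{row}

\begin{document}

\title{\LARGE \bf Functional Observers as Multipliers:\\
A Short Proof of Unobservable-Factor Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the unobservable-factor allocation
theorem of Mousavi, Pol Mestres, and Ames for linear systems with affine
high-order control barrier functions (HOCBFs). The theorem identifies a
factor that divides the error polynomial of every Luenberger-type
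observer of a scalar HOCBF functional. It also states that this is the
only restriction once the observer order reaches the saturation order of
the observability matrices. The existing proof rests on an observer
existence criterion, which is established by expanding a functional in
output derivatives, writing formulas for the observer, and verifying
them. We show instead that the functional vanishes on the solutions of
three homogeneous linear equations. It is therefore a linear combination
of those equations, and the multipliers are the observer matrices. The
proof uses only elementary linear algebra and polynomial divisibility.
\end{abstract}

\section{Introduction}

Control barrier functions turn a state constraint into an inequality on
the input \cite{Ames:17}, and High-Order Control Barrier Functions
(HOCBFs) do so for constraints of higher relative degree \cite{Xiao:19}.
For a linear plant and an affine constraint, the state enters this
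inequality through one linear functional. Mousavi, Mestres, and Ames
\cite{MMA:26} build output-feedback safety filters that estimate this
functional alone. Their main result \cite[Thm.~5]{MMA:26} says that each
unobservable mode affecting the constraint must be cancelled by an HOCBF
gain or appear as an observer pole, and that the other poles are free
when the order is at least an explicit threshold. Their order and rate
limits follow from it. This leads to a natural question: how much
observer theory does the result need?

Several works construct scalar functional observers with prescribed
poles. For observable plants, Luenberger \cite{Luenberger:66} showed that
the observability index minus one is a sufficient order, and a direct
design procedure is given in \cite{Rotella:16}. Closest to the present
paper, Kravaris and Venkateswaran \cite{KV:21} characterize the attainable
error polynomials by a row-space condition; the construction also appears
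in input--output form in \cite{Kravaris:25}. Both directions of the proof
in \cite{MMA:26} invoke this criterion, which carries most of the work.
Its proof expands a functional in derivatives of the output and then
converts the coefficients into a state-space observer.

More recent work addresses vector functionals. Fernando
\cite{Fernando:26} uses nullspace conditions to find the orders that
allow arbitrary pole assignment under functional observability. Darouach
\cite{Darouach:26} combines zero-output chains with the duality between
kernels and row spaces to test functional observability under unknown
inputs, and designs observers through constrained Sylvester equations.
We use the same classical duality, but obtain the observer itself from it.

We prove the full allocation theorem without the existence criterion.
First, we obtain necessity by restricting the observer equations to the
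unobservable subspace, where all output terms vanish. This is the familiar
argument that unobservable modes cannot be moved. Second, we obtain
sufficiency from the Fredholm alternative, applied so that its multipliers
are exactly the unknown observer matrices. No formula for the observer has
to be found or verified. This step is our contribution, and we are not
aware of an earlier proof that proceeds in this way. Third, we note that
the same argument proves the linear case of the criterion in \cite{KV:21}.

\section{Problem Formulation}

This section recalls the setting of \cite{MMA:26}. The theorem treats one
constraint at a time, so we omit the constraint index.

\emph{Notation:}
All matrices and polynomials are real. We write $\ker M$, $\row M$, and
$\tr M$ for kernel, row space, and trace, and $p_1\mid p_2$ when $p_1$
divides $p_2$. Greatest common divisors are monic. The $0\times0$ matrix
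has determinant $1$ and trace $0$.

We use the identity $\row M=(\ker M)^\perp$ in the following form, known
as the \emph{Fredholm alternative}: a linear form that vanishes on the
common zeros of finitely many linear forms is a linear combination of them.

\subsection{The HOCBF Functional}

The plant is
\begin{equation}
  \dot x=Ax+Bu,\qquad y=Cx,
  \label{eq:system}
\end{equation}
with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$, and measurement
$y\in\mathbb R^q$. Let $h(x)=f^\top x+d\geq0$ be a constraint of relative
degree $r$. Given gains $\alpha_1,\ldots,\alpha_r>0$, set
\[
  \phi(s):=\prod_{j=1}^{r}(s+\alpha_j),\qquad \ell:=f^\top\phi(A).
\]
The HOCBF inequality reads $\ell x+f^\top A^{r-1}Bu+d\phi(0)\geq0$, so
the quantity to estimate is $z:=\ell x$.

\subsection{Observers and Unobservable States}

Let $\mathcal O_k$ be the matrix that stacks $C,CA,\ldots,CA^k$. The
unobservable subspace
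\[
  \mathcal U:=\ker\mathcal O_{n-1}
  =\{x:CA^kx=0\text{ for all }k\geq0\}
\]
is $A$-invariant and lies in $\ker C$. The saturation order $\kappa_C$ is
the least $k\geq0$ with $\row\mathcal O_k=\mathcal U^\perp$. Hence,
\begin{equation}
  \ker\mathcal O_\nu=\mathcal U\qquad\text{for all }\nu\geq\kappa_C.
  \label{eq:saturation}
\end{equation}

A \emph{functional observer of order $\nu\geq0$} for $z$ is a system
\[
  \dot\eta=N\eta+Jy+Gu,\qquad \hat z=R\eta+Ey,
\]
with $\eta\in\mathbb R^\nu$, such that some
$T\in\mathbb R^{\nu\times n}$ satisfies Luenberger's equations
\begin{equation}
  TA=NT+JC,\quad G=TB,\quad \ell=RT+EC.
  \label{eq:observer}
\end{equation}
Along \eqref{eq:system}, the error $\varepsilon:=Tx-\eta$ then obeys
$\dot\varepsilon=N\varepsilon$ and $z-\hat z=R\varepsilon$. The
\emph{error polynomial} is $\beta(s):=\det(sI-N)$, and the error
realization is \emph{minimal} if $(N,R)$ is observable.

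\subsection{Pole-Assignment Problem}

The roots of $\beta$ govern the estimation error, which motivates the
following question, answered in \cite{MMA:26}.

\begin{problem}
For fixed gains, find the factor that the unobservable dynamics force on
$\beta$, and determine all error polynomials attainable at each order
$\nu\geq\kappa_C$.
\end{problem}

\section{Factor Allocation by Multipliers}

This section states and proves the allocation theorem, and then compares
the argument with the earlier one.

\subsection{The Allocation Theorem}

Let $\mu$ be the monic polynomial of least degree such that
$f^\top\mu(A)$ vanishes on $\mathcal U$, and let
\[
  \murem:=\frac{\mu}{\gcd(\mu,\phi)}.
\]
These are the relevant and remaining unobservable polynomials of
\cite{MMA:26}, written without a basis for $\mathcal U$. The next lemma
unwinds their definition. It is \cite[Lem.~4]{MMA:26}, and we include
essentially the same proof for completeness.

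\begin{lemma}\longthmtitle{Divisibility as vanishing}
\label{lem:divisibility}
A polynomial $\beta$ is divisible by $\murem$ if and only if
$\ell\beta(A)$ vanishes on $\mathcal U$.
\end{lemma}

\begin{proof}
Since $A\mathcal U\subseteq\mathcal U$, the polynomials $p$ for which
$f^\top p(A)$ vanishes on $\mathcal U$ form an ideal, so they are the
multiples of $\mu$. Thus $\ell\beta(A)$ vanishes on $\mathcal U$ exactly
when $\mu\mid\phi\beta$. This is equivalent to $\murem\mid\beta$ because
$\murem$ and $\phi/\gcd(\mu,\phi)$ are coprime.
\end{proof}

We turn to the main result, which is \cite[Thm.~5]{MMA:26}.

\begin{theorem}\longthmtitle{Unobservable-factor allocation}
\label{thm:main}
Fix the gains $\alpha_1,\ldots,\alpha_r$.
\begin{enumerate}
\item The error polynomial $\beta$ of any observer satisfying
\eqref{eq:observer} is divisible by $\murem$.
\item Let $\beta$ be a real monic multiple of $\murem$ of degree
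$\nu\geq\kappa_C$. Then some observer of order $\nu$ satisfies
\eqref{eq:observer}, has error polynomial $\beta$, and has a minimal
error realization.
\end{enumerate}
\end{theorem}

\begin{proof}
1) On the $A$-invariant subspace $\mathcal U\subseteq\ker C$, equations
\eqref{eq:observer} give $TA=NT$ and $\ell=RT$. Hence, for
$x\in\mathcal U$,
\begin{equation}
  \ell\beta(A)x=RT\beta(A)x=R\beta(N)Tx=0
  \label{eq:necessity}
\end{equation}
by the Cayley--Hamilton theorem. Now apply Lemma~\ref{lem:divisibility}.

2) Write $\beta(s)=s^\nu+\sum_{k<\nu}b_ks^k$ and take the companion pair
\[
  N=\begin{bmatrix}
    0&\cdots&0&-b_0\\
    1& & &-b_1\\
     &\ddots& &\vdots\\
     & &1&-b_{\nu-1}
  \end{bmatrix},
  \quad
  R=\begin{bmatrix}0&\cdots&0&1\end{bmatrix},
\]
which is observable and has characteristic polynomial $\beta$. Suppose
that $X\in\mathbb R^{n\times\nu}$ and $v\in\mathbb R^n$ satisfy
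\begin{equation}
  XN+vR-AX=0,\qquad CX=0,\qquad Cv=0.
  \label{eq:dual}
\end{equation}
Read column by column, the first equation says that
\begin{equation}
  X=\begin{bmatrix}\xi&A\xi&\cdots&A^{\nu-1}\xi\end{bmatrix},
  \qquad v=\beta(A)\xi,
  \label{eq:krylov}
\end{equation}
where $\xi$ is the first column of $X$ (if $\nu=0$, take $\xi=v$). The
second gives $CA^k\xi=0$ for $k<\nu$, and the third then gives
$CA^\nu\xi=0$. So $\xi\in\mathcal U$ by \eqref{eq:saturation}, and
$\ell v=\ell\beta(A)\xi=0$ by Lemma~\ref{lem:divisibility}.

By the Fredholm alternative, the form $(X,v)\mapsto\ell v$ is therefore a
linear combination of the entries of the three left-hand sides in
\eqref{eq:dual}. Arrange the multipliers in matrices
$T\in\mathbb R^{\nu\times n}$, $J\in\mathbb R^{\nu\times q}$, and
$E\in\mathbb R^{1\times q}$. Then, for all $X$ and $v$,
\begin{align*}
  \ell v
  &=\tr\bigl(T(XN+vR-AX)\bigr)+\tr(JCX)+ECv\\
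  &=\tr\bigl((NT+JC-TA)X\bigr)+(RT+EC)v.
\end{align*}
Hence $TA=NT+JC$ and $\ell=RT+EC$. With $G:=TB$, this is
\eqref{eq:observer}.
\end{proof}

The proof never factors $\beta$. Complex roots, repeated roots, and roots
that are eigenvalues of $A$ thus need no separate treatment, and no rank
assumption is placed on $C$.

\subsection{Relation to the Existence Criterion}

The proof in \cite{MMA:26} combines Lemma~\ref{lem:divisibility} with the
criterion of \cite[Props.~2 and~3]{KV:21}, stated below as
Corollary~\ref{cor:criterion}. Written out in full, that route has three
computational steps; equation numbers refer to the arXiv version of
\cite{KV:21}.
\begin{enumerate}
\item For necessity, it iterates $TA=NT+JC$ on the whole state space and
collects the coefficient of each $CA^k$ \cite[(5.1)--(5.2)]{KV:21}.
\item For sufficiency, it expands
$\ell\beta(A)=\sum_{k=0}^{\nu}w_kCA^k$ and gives formulas for $T$, $J$,
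and $E$ in terms of the $w_k$ and $b_k$ \cite[(5.4), (5.6)]{KV:21}.
\item These formulas must then be checked against the observer equations
\cite[(5.3), (5.5)]{KV:21}.
\end{enumerate}
Here the first step is replaced by \eqref{eq:necessity}, and the other two
are absent. This requires no additional tool: the earlier route already
uses $\row M=(\ker M)^\perp$ to obtain the $w_k$. We apply that identity
to \eqref{eq:dual} instead of to $\mathcal O_\nu$, and the resulting
coefficients need no conversion. What we give up is a closed formula for
the observer. Once $(N,R)$ is fixed, the other matrices are found by
solving the linear system \eqref{eq:observer}.

The companion pair is the one used in \cite{KV:21}. The passage from
\eqref{eq:dual} to \eqref{eq:krylov} is the standard relation between
Krylov and companion matrices, whose Arnoldi form was used by Datta and
Saad \cite{Datta:91} to solve observer equations numerically.

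Although the criterion is no longer needed, the same argument proves it
at every order.

\begin{corollary}\longthmtitle{Existence criterion of \cite{KV:21}, linear case}
\label{cor:criterion}
A real monic polynomial $\beta$ of degree $\nu\geq0$ is the error
polynomial of an observer satisfying \eqref{eq:observer} if and only if
$\ell\beta(A)\in\row\mathcal O_\nu$.
\end{corollary}

\begin{proof}
The condition says that $\ell\beta(A)$ vanishes on $\ker\mathcal O_\nu$.
This is all that the proof of Theorem~\ref{thm:main}, part~2, needs in
order to conclude $\ell v=0$, so the condition is sufficient. Conversely,
for $x\in\ker\mathcal O_\nu$, equations \eqref{eq:observer} give
$\ell A^kx=RTA^kx=RN^kTx$ for $0\leq k\leq\nu$. Hence
\eqref{eq:necessity} holds for such $x$.
\end{proof}

\section{Double-Integrator Example}

This section exhibits the multipliers for a double integrator whose
velocity drives an unmeasured lag:
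\[
  \dot x_1=x_2,\quad \dot x_2=u,\quad \dot x_3=x_2-x_3,\qquad y=x_1.
\]
The constraint $x_3+d\geq0$ has relative degree two. Here $\mathcal U$ is
the $x_3$-axis, $\kappa_C=1$, and $\mu(s)=s+1$. For $\beta(s)=s+b$, the
matrix $X$ is a single column, and \eqref{eq:dual} reads $v=(A+bI)X$ and
$X_1=v_1=0$. Its solutions have $X_2=0$ and $v=(0,0,(b-1)X_3)^\top$, with
$X_3$ free.

In Design~1, let $\phi(s)=(s+2)(s+3)$, so that $\ell v=4v_2+2v_3$ and
$\murem(s)=s+1$. The form $\ell v$ vanishes on all solutions exactly when
$b=1$, and in that case
\begin{align*}
  4v_2+2v_3={}&-6(v_1-X_1-X_2)+4(v_2-X_2)\\
              &+2(v_3-X_2)-6X_1+6v_1.
\end{align*}
The multipliers are $T=[\,-6\ \ 4\ \ 2\,]$, $J=-6$, and $E=6$, which give
\[
  \dot\eta=-\eta-6y+4u,\qquad \hat z=\eta+6y.
\]

In Design~2, let $\phi(s)=(s+1)(s+3)$, so that $\ell v=3v_2$ and
$\murem=1$. Now $\ell v$ vanishes on all solutions for every $b$. The
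multipliers are $T=[\,-3b\ \ 3\ \ 0\,]$, $J=-3b^2$, and $E=3b$, and the
observer pole $-b$ is free, in agreement with Theorem~\ref{thm:main}.

\section{Conclusion}

This paper proved the allocation theorem of \cite{MMA:26}, for linear
plants and scalar HOCBF functionals, directly from the observer equations.
Necessity follows from the Cayley--Hamilton theorem on the unobservable
subspace. Sufficiency at orders $\nu\geq\kappa_C$ follows from one
application of the Fredholm alternative, whose multipliers form the
observer. Whether the same approach helps with observers shared among
several constraints is left for future work.

\end{document}
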